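\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}

\begin{document}\parindent0pt\parskip4pt
\title[Staircase patterns and the rank one property]{Staircase patterns and the almost sure rank one property of products of nonnegative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which zero patterns force a nonvanishing product $P_n=A_1\cdots A_n$ of nonnegative $d\times d$ matrices to be asymptotically of rank one, with $P_nV$ converging in direction for every positive vector $V$. Call a matrix a staircase if the supports of its columns are nested. For a stationary ergodic sequence whose nonzero entries have integrable logarithms, both properties hold almost surely as soon as some product is a staircase with positive probability. No irreducibility and no gap between the Lyapunov exponents are needed. Conversely, if almost surely no product is a staircase, both properties fail for some bounded stationary ergodic choice of the nonzero entries. For a deterministic sequence with nonzero entries in $[1,K]$, in which all the products of $m$ consecutive terms are staircases, the sum over $n$ of the singular value ratios $\sigma_2(P_n)/\sigma_1(P_n)$ is bounded in terms of $d,K,m$ alone, although these ratios obey no uniform rate of decay. For $m=1$ and large $K$, the best bound grows at least exponentially with $d$.
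\end{abstract}
\maketitle

\centerline{\sc Introduction}

\bigskip

Let $(A_n)$ be a sequence of nonnegative $d\times d$ matrices, $d\ge2$, and put
$$
P_{k,n}=A_{k+1}\cdots A_n,\qquad P_n=P_{0,n}.
$$
The norm $\Vert X\Vert$ of a vector or a matrix is the sum of the moduli of its entries, and $[X]=X/\Vert X\Vert$. We write $e_j$ for the basis vectors, $\one$ for their sum, and $\sigma_1\ge\sigma_2$ for the first two singular values. We are concerned with the following property.

\begin{itemize}
\item[(R)] The limit points of $[P_n]$ have rank $1$, and for every positive vector $V$ the sequence $[P_nV]$ converges to a limit independent of $V$.
\end{itemize}

For independent products drawn from a finite set of $2\times2$ matrices, Thomas \cite{T2} shows that the Lyapunov exponents govern the rate of convergence, but that (R) itself follows from the position of the zeros. It holds almost surely, even with equal exponents, provided that one of the matrices is not of the form
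\begin{equation}\label{mono}
\begin{pmatrix}a&0\\0&b\end{pmatrix}\quad\hbox{or}\quad\begin{pmatrix}0&a\\b&0\end{pmatrix},\qquad ab\ne0.
\end{equation}
We ask which zero patterns force (R) in dimension $d$, whatever the nonzero entries, and when ``almost surely'' can be replaced by ``always''.

A nonnegative matrix is a \emph{staircase} if the supports of its columns are totally ordered by inclusion. Equivalently, it has no submatrix of the form (\ref{mono}). The \emph{pattern} of a matrix is obtained by replacing its nonzero entries by $1$.

The classical results need more positivity. Birkhoff's contraction coefficient handles bounded sequences whose long products are positive \cite[Chapter 3]{S}. Hennion \cite{H} treats stationary ergodic sequences in which some product is positive. Kaijser \cite{K}, and recently Gerencs\'er and Szemer\'edi \cite{GS}, work with products whose nonzero entries fill a rectangle. The results of \cite{AG,BM} allow reducible matrices, but they assume that the top Lyapunov exponent is simple.

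The closest works are those of Olivier and Thomas \cite{OT} and of Thomas \cite{T3}, where staircases appear together with a quantitative hypothesis. In \cite[Theorem A]{OT} certain blocks $P_{k,n}$ must be staircases whose columns of smaller support are dominated, with a factor $\lambda<1$, by those of larger support. In \cite[Theorem 1.5]{T3} one needs a convergent subsequence $[P_{n_k}]$ and a positive lower bound for $\Vert P_n\Vert/(\Vert P_{n_k}\Vert\,\Vert P_{n_k,n}\Vert)$ when $n_{k+1}\le n<n_{k+2}$. We make no hypothesis of either kind. For finite sets of $2\times2$ matrices, the convergence of $[P_nV]$ along every sequence is characterized in \cite{T1}.

\begin{thm}\label{main}
(i) Let $(A_n)$ be stationary and ergodic, with almost surely $P_n\ne0$ for all $n$, and
\begin{equation}\label{L}
\E\max\{|\log A_1(i,j)|\;;\;A_1(i,j)\ne0\}<\infty.
\end{equation}
If some $P_m$ is a staircase with positive probability, then {\rm(R)} holds almost surely.

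(ii) Let $(A_n)$ be any sequence whose nonzero entries lie in $[1,K]$, with $P_n\ne0$ for all $n$. If $P_{n,n+m}$ is a staircase for every $n\ge0$, then {\rm(R)} holds and
\begin{equation}\label{sum}
\sum_{n\ge1}\frac{\sigma_2(P_n)}{\sigma_1(P_n)}+\sum_{n\ge1}\big\Vert[P_{n+1}\one]-[P_n\one]\big\Vert\le C(d,K,m).
\end{equation}
For $m=1$ the best constant lies between $\frac19(K/480)^{d-2}$ and $(4dK)^{4d+13}$.

(iii) Let $(Z_n)$ be a stationary ergodic sequence of patterns such that almost surely no product $Z_1\cdots Z_m$ is a staircase. There is a stationary ergodic sequence $(A_n)$, with nonzero entries in $[1,4d]$ and with patterns distributed as $(Z_n)$, such that almost surely $[P_n\one]$ diverges and $[P_n]$ has a limit point of rank at least $2$.
\end{thm}

Item (i) is proved in Section \ref{as}, where we also find the limits of all the normalized columns. Item (ii) is proved in Sections \ref{sure} and \ref{const}, and item (iii) in Section \ref{none}.

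These statements answer both questions. A \emph{weighting} of a sequence of patterns is a sequence of nonnegative matrices with these patterns, whose nonzero entries lie in a fixed compact subset of $(0,\infty)$. In the random case it may be defined on a larger probability space.

\begin{cor}\label{crit}
(i) Consider a stationary ergodic sequence of patterns whose products are almost surely nonzero. All its stationary ergodic weightings satisfy {\rm(R)} almost surely if and only if some product is a staircase with positive probability.

(ii) Let $\Omega$ be a closed shift-invariant set of two-sided sequences of patterns with nonzero products. All the weightings of all the elements of $\Omega$ satisfy {\rm(R)} if and only if there is an $m$ such that $Z_1\cdots Z_m$ is a staircase for every $(Z_n)\in\Omega$.
\end{cor}

\begin{rem}\label{ideal}
(i) If $A$ is a staircase and $V\ge0$, the support of $AV$ is empty or is the support of a column of $A$. Left multiplication by a nonnegative matrix preserves inclusions between supports. Hence $AB$ and $BA$ are staircases for every $B\ge0$, as noted in \cite[Lemma 2.10]{OT}. The submatrices of a staircase are staircases.

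(ii) The necessity in Corollary \ref{crit} concerns all the weightings together. One particular weighting can satisfy {\rm(R)} with no staircase product, as the powers of $\mathrm{diag}(2,1)$ do.
\end{rem}

\section{Four examples}

-- \emph{A summable series with no rate of decay.} Take each $A_n$ equal to $\left(\begin{smallmatrix}2&2\\0&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\right)$, as in \cite[Section 1]{T2}. Let $S_n$ be the number of factors of the first kind in $P_n$, minus the number of the second kind. With $z_n=\sum_{i=1}^n2^{S_i}$, the matrix $P_n$ is proportional to $\left(\begin{smallmatrix}2^{S_n}&z_n\\0&1\end{smallmatrix}\right)$. So $\sigma_2(P_n)/\sigma_1(P_n)$ has the order of
$$
\frac{2^{S_n}}{(1+z_n)^2}\le\frac1{1+z_{n-1}}-\frac1{1+z_n},
$$
which is summable. Now, for $k=1,2,\dots$ in turn, let $S_n$ decrease for a long time and then increase until it reaches $-k$, at time $n_k$. The sequence $z_n$ is bounded, so the ratio at time $n_k$ has the order of $2^{-k}$. The $n_k$ can be as sparse as we like. Thus no rate of decay is valid for all the sequences of Theorem \ref{main} (ii).

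-- \emph{Triangular matrices of any size.} Let the $A_n$ be upper triangular, with positive diagonal and superdiagonal, and with nonzero entries in $[1,K]$. A product of $d-1$ of them is positive on and above the diagonal, so Theorem \ref{main} (ii) applies. By Proposition \ref{sv}, applied to the transposes, and by (\ref{rhosum}) below,
$$
\sum_n\big\Vert[wP_n]-[w'P_n]\big\Vert<\infty
$$
for all positive row vectors $w,w'$. For instance, consider a left-to-right hidden Markov chain with such a transition matrix, and with likelihoods bounded away from $0$ and $\infty$. Its filter forgets a positive prior, with a summable error, along every sequence of observations.

-- \emph{Infinitely many staircase factors are not enough.} In \cite[Counterexample 1.2]{T3} the factors are $\mathrm{diag}(\frac12,1)$ and, infinitely often, the staircase $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Yet $[P_n]$ has a limit point of rank $2$. So stationarity cannot be omitted from Theorem \ref{main} (i).

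-- \emph{The condition (\ref{L}) cannot be omitted.} Let $W_n\ge1$ be independent and identically distributed with $\E\log W_n=\infty$. Put $D_n=\mathrm{diag}(W_n,1)$ and $A_n=D_{n-1}^{-1}\left(\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\right)D_n$. Then
$$
P_n\one=D_0^{-1}\begin{pmatrix}W_n+2^n-1\\2^n\end{pmatrix}.
$$
Almost surely $2^{-n}W_n$ has lower limit $0$ and upper limit $\infty$, so $[P_n\one]$ diverges.

\section{The distance from $[P_n]$ to the matrices of rank one}

For a nonnegative matrix $M\ne0$ and a probability column vector $\xi$, put
$$
\Delta(M,\xi)=\big\Vert[M]-\xi\,[\one^tM]\big\Vert=\frac1{\Vert M\Vert}\sum_j\big\Vert Me_j-\Vert Me_j\Vert\,\xi\big\Vert
$$
and $\rho(M)=\Delta(M,[M\one])$. Both are at most $2$, and $\rho(M^t)=\rho(M)$. Let $\mu(M)$ be the largest modulus of a $2\times2$ minor of $[M]$, or $0$ if there is no such minor.

\begin{pro}\label{sv}
If $M$ is $d\times d$ and $V$ is positive, then
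$$
\mu(M)\le\frac{\sigma_2(M)}{\sigma_1(M)}\le d\,\Delta(M,\xi),\qquad\big\Vert[MV]-\xi\big\Vert\le\frac{\max V}{\min V}\,\Delta(M,\xi),
$$
and $\rho(M)\le2\Delta(M,\xi)$. In particular {\rm(R)} holds if $\Delta(P_n,\xi_n)\to0$ for some convergent sequence $(\xi_n)$.
\end{pro}

\begin{proof}
We may assume $\Vert M\Vert=1$, so that $\frac1d\le\sigma_1\le1$. A $2\times2$ minor has modulus at most $\sigma_1\sigma_2\le\sigma_2/\sigma_1$. Put $\ell=\one^tM$. Since $\xi\ell$ has rank $1$, we have $\sigma_2\le\Vert M-\xi\ell\Vert=\Delta(M,\xi)$. Next, $\Vert MV\Vert=\ell V\ge\min V$ and $\Vert MV-(\ell V)\xi\Vert\le\Delta(M,\xi)\max V$. The case $V=\one$ and the triangle inequality give the bound on $\rho$.
\end{proof}

\section{The case where $P_n$ is almost surely a staircase for large $n$}\label{as}

The following description of the columns is the almost sure counterpart of the one obtained in \cite[Theorem A]{OT} under the domination hypothesis.

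\begin{thm}\label{columns}
Assume the hypotheses of Theorem \ref{main} (i). There are constants $\chi_1<\dots<\chi_r$, with $r\le d$, and random probability vectors $\xi^1,\dots,\xi^r$ with strictly increasing supports, such that the following holds almost surely. One can attach an index $s=s(n,j)$ to each nonzero column $P_ne_j$ so that, uniformly in $j$,
$$
\big\Vert[P_ne_j]-\xi^{s}\big\Vert+\Big|\frac1n\log\Vert P_ne_j\Vert-\chi_{s}\Big|\longrightarrow0.
$$
For large $n$, each of the indices $1,\dots,r$ is attached to some column.
\end{thm}

So two columns either merge in direction or separate exponentially in size. The columns with $s<r$ are negligible in $\Vert P_n\Vert$. Hence $\Delta(P_n,\xi^r)\to0$, and Theorem \ref{main} (i) follows from Proposition \ref{sv}.

We first remove the zero columns. Extend $(A_n)$ to a stationary ergodic sequence indexed by $\mathbb Z$. As $k\to-\infty$, the set of indices of the nonzero columns of $P_{k,n}$ decreases to a nonempty set $E_n$. One has $j\in E_n$ if and only if $A_n(i,j)>0$ for some $i\in E_{n-1}$. So the $E_{n-1}\times E_n$ submatrix $\tilde A_n$ of $A_n$ has no zero column, and $\tilde A_{k+1}\cdots\tilde A_n$ is the $E_k\times E_n$ submatrix of $P_{k,n}$.

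The least $\tau_n$ such that the nonzero columns of $P_{n-\tau_n,n}$ are those of $E_n$ is finite and stationary. So almost surely $\tau_N\le N$ for some $N$. Let $G$ be the matrix formed by the nonzero columns of $P_N$. For $n\ge N$, the nonzero columns of $P_n$ are the columns of $G\tilde A_{N+1}\cdots\tilde A_n$.

Suppose the theorem is known for $(\tilde A_n)$. It then holds almost surely from every starting time, in particular from $N$. The map $x\mapsto[Gx]$ is continuous on the simplex, and $G$ changes the norms of nonnegative vectors by bounded factors. This gives the asymptotics for $P_n$. The supports remain strictly increasing by Lemma \ref{vertices} below, since the rows of $G$ indexed by $E_0$ form $\tilde A_1\cdots\tilde A_N$.

We therefore assume in the rest of this section that $A_n$ is an $E_{n-1}\times E_n$ matrix with no zero column. Put
$$
f_n(j)=\Vert P_ne_j\Vert>0,\qquad Y_n=\log d+\max\{|\log A_n(i,j)|\;;\;A_n(i,j)\ne0\}.
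$$
The variable $Y_n$ is integrable, and $|\log\Vert A_nx\Vert|\le Y_n$ for every probability vector $x$.

\begin{lem}\label{levels}
There is a finite set $\Lambda\subset\mathbb R$ such that, almost surely,
$$
\max_{j\in E_n}\mathrm{dist}\Big(\frac1n\log f_n(j),\Lambda\Big)\longrightarrow0.
$$
\end{lem}

\begin{proof}
We use the multiplicative ergodic theorem in the following form \cite{R}. If $(B_l)$ is a stationary ergodic sequence of square matrices with $\E\log^+\Vert B_1\Vert<\infty$, there is a finite nonrandom subset of $[-\infty,\infty)$ such that almost surely, for every $v$, the sequence $\frac1l\log\Vert B_l\cdots B_1v\Vert$ converges to one of its points.

Apply this to $B_l=A_{1-l}$, completed with zeros, and let $\Lambda$ consist of the finite points of that subset. For $j\in E_0$ the limit of $\frac1l\log\Vert P_{-l,0}e_j\Vert$ is at least $-\E Y_1$, so it belongs to $\Lambda$. By Egorov's theorem the convergence is uniform on an event of positive probability. Taking $l=k$, we get the lemma along the times $k$ at which the sequence shifted by $k$ belongs to this event.

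Let $k$ be the last such time before $n$. By Birkhoff's ergodic theorem, $k/n\to1$ and $Y_{k+1}+\dots+Y_n=o(n)$. The largest term of the sum $f_l(j)=\sum_if_{l-1}(i)A_l(i,j)$ gives an $i$ with $|\log f_l(j)-\log f_{l-1}(i)|\le Y_l$. Hence each $\log f_n(j)$ is within $o(n)$ of some $\log f_k(i)$.
\end{proof}

As in \cite{T3}, we look at the extreme points of the convex hull of the normalized columns. Put
$$
\Pi_n=\bigcap_{l>n}\mathrm{conv}\{[P_{n,l}e_j]\;;\;j\in E_l\}.
$$
The intersection is decreasing. Passing to a subsequence along which the generating points converge, we see that $\Pi_n$ is a polytope with at most $d$ vertices. As a Hausdorff limit, it is a fixed Borel function of $(A_{n+1},A_{n+2},\dots)$, and so is its set of vertices.

Fix $\eta>0$ such that, with positive probability, all the nonzero entries of the vertices of $\Pi_n$ are at least $\eta$. Call $n$ \emph{good} when this happens. Almost surely there are infinitely many good $n\ge0$.

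\begin{lem}\label{vertices}
Almost surely $\Pi_n$ has a nonrandom number $r$ of vertices. They can be labelled $\xi^1_n,\dots,\xi^r_n$ so that their supports increase strictly, and then $[A_n\xi^s_n]=\xi^s_{n-1}$. The numbers $\chi_s=\E\log\Vert A_1\xi^s_1\Vert$ increase strictly with $s$.
\end{lem}

\begin{proof}
The map $x\mapsto[A_nx]$ is continuous on the simplex and preserves convex hulls. By compactness it sends $\Pi_n$ onto $\Pi_{n-1}$. So every vertex of $\Pi_{n-1}$ is the image of a vertex of $\Pi_n$. The number of vertices is thus nondecreasing in $n$. Being stationary and ergodic, it is a constant $r$, and the map is a bijection between the vertices. Each vertex of $\Pi_0$ therefore extends to a unique sequence $(h_n)_{n\ge0}$ such that $h_{n-1}=A_nh_n$ and $[h_n]$ is a vertex of $\Pi_n$.

Let $h,h'$ be two distinct such sequences. By ergodicity and Remark \ref{ideal}, for each $n$ some $P_{n,l}$ is a staircase. Since $h_n=P_{n,l}h_l$ and $h'_n=P_{n,l}h'_l$, their supports are comparable. An inclusion at time $n$ passes to time $n-1$. So, exchanging $h$ and $h'$ if necessary, the support of $h_n$ is contained in that of $h'_n$ for all $n$. The numbers
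$$
c_n=\max\{c\;;\;c\,h_n\le h'_n\}
$$
are then positive and nonincreasing. Let $c$ be their limit. The vector $h'_0-ch_0=P_n(h'_n-ch_n)$ is a nonnegative multiple of a point of $\Pi_0$. Since $h'_0$ is a vertex distinct from $h_0$, this forces $c=0$. Moreover
\begin{equation}\label{good}
\Vert h'_n\Vert/\Vert h_n\Vert\le c_n/\eta\qquad\hbox{for good }n.
\end{equation}

If the two supports were equal for all $n$, this ratio and its inverse would both tend to $0$ along the good times. So the supports differ for some $n$, and hence for all larger $n$. The number of distinct supports among the vertices of $\Pi_n$ is thus eventually $r$. By stationarity it is always $r$. This gives the labelling, which is stationary and compatible with the $A_n$.

Put $h^s_n=\xi^s_n/\Vert P_n\xi^s_n\Vert$. Since $\Vert h^s_{n-1}\Vert/\Vert h^s_n\Vert=\Vert A_n\xi^s_n\Vert$, the ergodic theorem gives
\begin{equation}\label{chi}
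\frac1n\log\Vert h^s_n\Vert\longrightarrow-\chi_s.
\end{equation}
Take $h=h^s$ and $h'=h^{s+1}$. The nonnegative variable $X_n=\log(c_{n-1}/c_n)$ does not depend on the normalizations of $h$ and $h'$. So $(X_n)$ is stationary and ergodic. Since $c_n\to0$, we have $\E X_1>0$, and $\frac1n\log c_n\to-\E X_1$. Now (\ref{good}) and (\ref{chi}) give $\chi_s-\chi_{s+1}\le-\E X_1<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{columns}]
Call the \emph{level} of $(n,j)$ the point of $\Lambda$ closest to $\frac1n\log f_n(j)$. It is well defined for large $n$. In the spirit of \cite{CN}, we use the Markov chain which runs backwards in time and moves from $(n,j)$ to $(n-1,i)$ with probability
$$
f_{n-1}(i)A_n(i,j)/f_n(j).
$$
Suppose that $(n,j)$ has level $\chi$ and $(n-1,i)$ has level $\chi'$. By Lemma \ref{levels}, and since $Y_n=o(n)$, this probability is $0$ or $e^{n(\chi'-\chi)+o(n)}$. It cannot exceed $1$. So there is an $\varepsilon>0$ such that, for large $n$, it is at most $e^{-\varepsilon n}$ whenever $\chi'\ne\chi$.

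The law at time $k$ of the chain started from $(n,j)$ is $i\mapsto f_k(i)g_k(i)$, where $g_k=P_{k,n}e_j/f_n(j)$. Hence, for $k$ large and all $n\ge k$,
\begin{equation}\label{leak}
f_k(i)g_k(i)\le\theta_k:=d\sum_{l>k}e^{-\varepsilon l}\qquad\hbox{if the level of $(k,i)$ is not $\chi$.}
\end{equation}

Consider any sequence of pairs $(n,j)$ with $n\to\infty$. Pass to a subsequence along which the level $\chi$ is constant and each $g_k$ converges. This is possible because $g_k(i)\le1/f_k(i)$. We keep the name $g_k$ for the limits. They satisfy (\ref{leak}), $g_0=P_kg_k$ and $[g_k]\in\Pi_k$. So we can write
$$
g_k=\sum_sa_{k,s}h^s_k,\qquad g_0=\sum_sa_{k,s}\xi^s_0,\qquad a_{k,s}\ge0,\quad\sum_sa_{k,s}=1.
$$
Fix $s$ with $\chi_s\ne\chi$. Since $\sum_if_k(i)h^s_k(i)=1$, there is an $i_k$ with $\frac1d\le f_k(i_k)h^s_k(i_k)\le1$. For good $k$ we have $\eta\Vert h^s_k\Vert\le h^s_k(i_k)\le\Vert h^s_k\Vert$. By (\ref{chi}), $\frac1k\log f_k(i_k)\to\chi_s$ along the good times. So for large good $k$ the level of $(k,i_k)$ is not $\chi$, and (\ref{leak}) gives $a_{k,s}\le d\,\theta_k\to0$.

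It follows that $\chi=\chi_s$ for some $s$, which is unique by Lemma \ref{vertices}, and that $g_0=\xi^s_0$. But $g_0$ is the limit of $[P_ne_j]$ along our subsequence. This proves the asymptotics, with $\xi^s=\xi^s_0$ and with $\chi_{s(n,j)}$ the level of $(n,j)$.

Finally, $\Pi_0$ lies in the convex hull of the normalized columns of $P_n$. If an index $s$ were missing for infinitely many $n$, the vertex $\xi^s_0$ would be a convex combination of the other vertices.
\end{proof}

\section{The case where all the long products are staircases}\label{sure}

In dimension $2$ the normalized columns span nested intervals, and one can use the decrease of their lengths \cite{T1}. We replace the length by another decreasing quantity. Given $0<\delta\le\frac12$ and $t\in\mathbb R^p$, put
$$
\Phi(t)=\max\Big\{\sum_{k\ge0}(-\delta)^k\,t(i_k)\;;\;1\le i_0\le i_1\le\dots\le p\Big\}.
$$
The maximum exists by compactness. If $0\le t\le1$, then $0\le\Phi(t)\le(1-\delta^2)^{-1}$. Geometric weights are used in \cite{HT} for consensus systems, where they are applied to the sorted values. Here it is the indices that are sorted, and the signs alternate.

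\begin{lem}\label{phi}
Let $p,q\le d$, let $L\ge1$, and let $\varphi:\{1,\dots,q\}\to\{1,\dots,p\}$ be nondecreasing. Let $Q$ be a $q\times p$ stochastic matrix such that $Q(j,i)=0$ for $i>\varphi(j)$, and
\begin{equation}\label{Q}
Q(j',i)\le L\,Q(j,i)\qquad\hbox{for }j\le j',\ i\le\varphi(j).
\end{equation}
Take $\delta=\frac1{2L}$. For $t\in\mathbb R^p$ and $t'=Qt$ one has
$$
\sum_iQ(q,i)\,|t(i)-t'(q)|+|t(p)-t'(q)|\le\frac{1+\delta}{\delta^{d+2}}\,\big(\Phi(t)-\Phi(t')\big).
$$
\end{lem}

\begin{proof}
We first show that $\Phi(t')$ is attained by a sequence $(j_k)$ with $j_k=q$ for all $k\ge d$. Take any optimal sequence, and the first $k$ such that $j_k=j_{k+1}$. Then $k\le d-1$. Adding a constant to $t'$ does not change the optimal sequences, so for this argument we may suppose $t'(j_k)=0$. Let $T=\sum_{l\ge k}(-\delta)^lt'(j_l)$. Deleting $j_k$ and $j_{k+1}$ changes $T$ into $\delta^{-2}T$, so $T\le0$ by optimality. Now replace all the terms by $q$, either from rank $k$ on or from rank $k+1$ on. This changes $T$ into $(-\delta)^kt'(q)/(1+\delta)$ or $(-\delta)^{k+1}t'(q)/(1+\delta)$. One of these is nonnegative, and it gives the required optimal sequence.

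We now build a competitor for $\Phi(t)$. Put $i_{-1}=1$. For $0\le k\le d$, let $i_k$ maximize $(-1)^kt(i)$ on the nonempty interval $i_{k-1}\le i\le\varphi(j_k)$. Put
$$
D_k=\sum_iQ(j_k,i)\,|t(i_k)-t(i)|,\qquad D_{-1}=0.
$$
The number $u_i=(-1)^k(t(i_k)-t(i))$ is nonnegative on that interval. For $i<i_{k-1}$ we have
$$
u_i\ge(-1)^k(t(i_{k-1})-t(i))\ge-|t(i_{k-1})-t(i)|,
$$
and $Q(j_k,i)\le LQ(j_{k-1},i)$ by (\ref{Q}). Writing $u_i=|u_i|-2\max(-u_i,0)$, we get
$$
(-1)^k\big(t(i_k)-t'(j_k)\big)=\sum_iQ(j_k,i)\,u_i\ge D_k-\delta^{-1}D_{k-1}.
$$
Set $i_k=i_d$ for $k>d$. The lower bounds for the terms of rank $k<d$ telescope, so
$$
\sum_{k\ge0}(-\delta)^kt(i_k)-\Phi(t')\ge\delta^{d-1}D_{d-1}+\frac{\delta^dD_d-\delta^{d-1}D_{d-1}}{1+\delta}\ge\frac{\delta^dD_d}{1+\delta}.
$$
Next replace the $i_k$ by $p$, either from rank $d+1$ on or from rank $d+2$ on. One of the two choices adds at least $\delta^{d+2}|t(p)-t(i_d)|/(1+\delta)$ to the sum. Since $\delta^{-2}\ge4$, we obtain
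$$
\Phi(t)-\Phi(t')\ge\frac{\delta^{d+2}}{1+\delta}\,\big(4D_d+|t(p)-t(i_d)|\big).
$$
Finally $j_d=q$, so $|t(i_d)-t'(q)|\le D_d$. The left-hand side in the statement is therefore at most $3D_d+|t(p)-t(i_d)|$.
\end{proof}

\begin{thm}\label{length}
Let the $A_n$ be staircases with nonzero entries in $[1,K]$. Let $M_0$ be a nonnegative $d\times d$ matrix such that $M_n=M_0P_n$ never vanishes. Then
$$
\sum_{n\ge1}\Big(\rho(M_n)+\big\Vert[M_{n+1}\one]-[M_n\one]\big\Vert\Big)\le(4dK)^{4d+12}.
$$
\end{thm}

\begin{proof}
Delete the zero columns of each $M_n$, together with the corresponding columns of $A_n$ and rows of $A_{n+1}$. Order the remaining columns of $A_n$ by increasing support, and permute the rows of $A_{n+1}$ accordingly. The sum is unchanged. The matrices are now rectangular, they have no zero column, and $A_ne_j\le KA_ne_{j'}$ for $j\le j'$.

The supports of the columns need not be initial intervals, and we remedy this by a change of basis. Let $\varepsilon=\frac1{2dK}$. Let $U_n$ be the upper triangular matrix with $1$ on the diagonal and $\varepsilon$ everywhere above it, and define $A'_n$ by $A_n=A'_nU_n$. Thus $A'_ne_j=A_ne_j-\varepsilon\sum_{i<j}A'_ne_i$, and induction on $j$ gives
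$$
\tfrac12A_n\le A'_n\le A_n.
$$
For $n\ge1$ put $R_n=M_{n-1}A'_n$. Then $\frac12M_n\le R_n\le M_n$, and $R_{n+1}=R_nB_n$ with $B_n=U_nA'_{n+1}$.

Fix $n$, and let $B_n$ have size $p\times q$. Let $\varphi(j)$ be the largest element of the support of $A_{n+1}e_j$. The function $\varphi$ is nondecreasing, and
$$
B_n(i,j)=0\ \hbox{ for }i>\varphi(j),\qquad\varepsilon/2\le B_n(i,j)\le2K\ \hbox{ for }i\le\varphi(j).
$$
Put $f_n(i)=\Vert R_ne_i\Vert$ and $x_n(i)=[R_ne_i]$. Then
$$
x_{n+1}(j)=\sum_iQ(j,i)\,x_n(i),\qquad Q(j,i)=\frac{f_n(i)B_n(i,j)}{f_{n+1}(j)},
$$
and $Q$ is stochastic. For $i\le\varphi(j)$, the entry $Q(j,i)$ is within a factor $8dK^2$ of $f_n(i)/\sum_{l\le\varphi(j)}f_n(l)$. So (\ref{Q}) holds with $L=64d^2K^4$.

Let $y_n$ be the last normalized column of $R_n$, and let $w_n=\sum_iQ(q,i)\Vert x_n(i)-y_{n+1}\Vert$. Apply Lemma \ref{phi} to each of the $d$ coordinates of the vectors $x_n(i)$, and sum over $n$. The right-hand sides telescope, so
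\begin{equation}\label{tele}
\sum_{n\ge1}\big(w_n+\Vert y_{n+1}-y_n\Vert\big)\le2d\,(2L)^{d+2}.
\end{equation}

We return to $M_{n+1}=R_nU_nA_{n+1}$. Each column of $U_nA_{n+1}$ is at most $2KB_ne_q$. Hence
$$
\big\Vert M_{n+1}e_j-\Vert M_{n+1}e_j\Vert\,y_{n+1}\big\Vert\le2Kf_{n+1}(q)\,w_n\le2K\Vert M_{n+1}\Vert\,w_n.
$$
So $\Delta_n=\Delta(M_n,y_n)$ satisfies $\Delta_{n+1}\le2dKw_n$, while $\Delta_1\le2$. By Proposition \ref{sv}, $\rho(M_n)\le2\Delta_n$ and $\Vert[M_n\one]-y_n\Vert\le\Delta_n$. By (\ref{tele}), the sum in the statement is at most
$$
4\sum_n\Delta_n+\sum_n\Vert y_{n+1}-y_n\Vert\le8+16d^2K\,(128d^2K^4)^{d+2}\le(4dK)^{4d+12}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii), except for the lower bound]
For $m=1$ we apply Theorem \ref{length} with $M_0=I$, and then Proposition \ref{sv}. This gives the constant $(4dK)^{4d+13}$.

In general, the products of $m$ or of $m+1$ consecutive factors are staircases with nonzero entries in $[1,(dK)^{m+1}]$. Let $C_1$ be the corresponding constant of Theorem \ref{length}, and put $v_n=[P_n\one]$. For $l\in\{m,m+1\}$, apply that theorem to blocks of length $l$, with $M_0=P_0,\dots,P_{l-1}$ in turn. This gives
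$$
\sum_{n\ge l}\big(\rho(P_n)+\Vert v_{n+l}-v_n\Vert\big)\le l\,C_1.
$$
Since $\Vert v_{n+1}-v_n\Vert\le\Vert v_{n+1+m}-v_{n+1}\Vert+\Vert v_{n+m+1}-v_n\Vert$, we deduce
\begin{equation}\label{rhosum}
\sum_{n\ge1}\big(\rho(P_n)+\Vert v_{n+1}-v_n\Vert\big)\le4m+(2m+1)C_1.
\end{equation}
Proposition \ref{sv} now gives (\ref{sum}) and (R).
\end{proof}

\section{The case where no product is a staircase}\label{none}

Let $\Sigma$ be the compact set of the two-sided sequences of patterns in which no product of consecutive terms is a staircase. A \emph{path} for $Z=(Z_n)$ is a sequence of indices $(\gamma_n)$, defined on an interval of times, such that $Z_n(\gamma_{n-1},\gamma_n)=1$. Two paths are \emph{separated} if they do not meet and no path leads from either one to the other.

\begin{proof}[Proof of Theorem \ref{main} (iii)]
The two-sided extension of $(Z_n)$ almost surely belongs to $\Sigma$. If $Z\in\Sigma$, the product $Z_{-N+1}\cdots Z_N$ has a submatrix (\ref{mono}), which gives two separated paths on $[-N,N]$. By compactness there are two separated paths $\gamma,\gamma'$ on $\mathbb Z$.

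The triples $(Z,\gamma,\gamma')$ thus form a compact shift-invariant set which projects onto $\Sigma$. Its invariant probabilities projecting onto the law of $Z$ form a nonempty compact convex set, whose extreme points are ergodic. We draw $(Z,\gamma,\gamma')$ from such an extreme point. Independently, we draw independent pairs $(a_n,a'_n)$, equal to $(2d,4d)$ or $(4d,2d)$ with probability $\frac12$ each. The joint process is ergodic, since a Bernoulli shift is mixing. The sequence $(A_n)$ will be a stationary function of it. To lighten the notation, we renumber the coordinates at each time so that $\gamma_n=1$ and $\gamma'_n=2$.

Define vectors $h_n\in[0,1]^d$, $n\in\mathbb Z$, by
$$
h_n(1)=1,\qquad h_n(2)=0,\qquad h_{n-1}(i)=\frac1{a_n}\sum_jZ_n(i,j)h_n(j)\quad(i\ge3).
$$
Since $a_n\ge2d$, this is the fixed point equation of a contraction for the supremum norm. Iterating it shows that $h_n(i)>0$ only if $(n,i)$ lies on $\gamma$ or leads to $\gamma$ by a path. Define $h'_n$ in the same way from $a'_n$, exchanging the indices $1$ and $2$. Let $A_n$ agree with $Z_n$, except that
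$$
A_n(1,1)=a_n-\sum_{j\ge3}Z_n(1,j)h_n(j),\qquad A_n(2,2)=a'_n-\sum_{j\ge3}Z_n(2,j)h'_n(j).
$$
These two entries lie in $[d,4d]$. We have $A_nh_n=a_nh_{n-1}$: in row $2$ this follows from the separation of the paths, and in the other rows from the definitions. Likewise $A_nh'_n=a'_nh'_{n-1}$. Put $\alpha_n=a_1\cdots a_n$ and $\beta_n=a'_1\cdots a'_n$.

By separation, $P_n(1,2)=P_n(2,1)=0$. By induction $P_n(1,1)$ is the largest entry of its row, because $P_{n+1}(1,j)\le dP_n(1,1)\le P_{n+1}(1,1)$ for $j\ge3$. Since $(P_nh_n)(1)=\alpha_n$, we get
$$
P_n(1,1)\le\alpha_n\le(P_n\one)(1)\le d\,P_n(1,1).
$$
The same holds for row $2$ and $\beta_n$. Moreover, if a nonnegative vector attains its maximum at index $1$ or $2$, so does its image by $A_n$. Hence the largest entry of $P_n\one$ is the first or the second, and
$$
\max(\alpha_n,\beta_n)\le\Vert P_n\Vert\le d^2\max(\alpha_n,\beta_n).
$$

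Now $\log_2(\alpha_n/\beta_n)$ is a simple random walk. At each of its infinitely many zeros, $\mu(P_n)\ge d^{-6}$ and the first entry of $[P_n\one]$ is at least $d^{-2}$. Along a subsequence on which the walk tends to $-\infty$, this entry tends to $0$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{crit}]
Item (i) and the sufficiency in (ii) follow from Theorem \ref{main}, after multiplying the matrices by a constant. Suppose that no $m$ works in (ii). For each $N$, some $Z\in\Omega$ is such that $Z_{-N+1}\cdots Z_N$ is not a staircase. By Remark \ref{ideal}, none of its subproducts is one. So the compact invariant set $\Omega\cap\Sigma$ is nonempty. It carries an ergodic probability, to which we apply Theorem \ref{main} (iii).
\end{proof}

\section{The growth of the constant with the dimension}\label{const}

The following proposition completes Theorem \ref{main} (ii).

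\begin{pro}
For $d\ge2$ and $K\ge1$, consider the sequences of $d\times d$ staircases with nonzero entries in $[1,K]$ and nonzero products. The supremum of $\sum_n\sigma_2(P_n)/\sigma_1(P_n)$ over these sequences is at least $\frac19(K/480)^{d-2}$.
\end{pro}

\begin{proof}
Call an \emph{$r$-word} a finite sequence $M_1,\dots,M_N$ of rectangular staircases with at most $r$ rows and $r$ columns, and with nonzero entries in $[1,K]$. We require that the product be defined, that $M_1$ have two rows, and that the first column of each $M_n$ be a positive multiple of $e_1$. The \emph{score} of the word is $\sum_n\mu(M_1\cdots M_n)$. Let $\Gamma_r$ be the supremum of the scores.

The matrices of a $d$-word can be completed with zeros to size $d\times d$, and followed by matrices full of ones. So by Proposition \ref{sv} it suffices to bound $\Gamma_d$ from below. The word $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ gives $\Gamma_r\ge\frac19$, which settles the case $K<12$. For $K\ge12$ we prove that
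$$
\Gamma_{r+1}\ge\frac{\lfloor K/12\rfloor}{20}\,\Gamma_r\ge\frac K{480}\,\Gamma_r\qquad(r\ge2).
$$

Fix an $r$-word $M_1,\dots,M_N$. We build an $(r+1)$-word in rounds. At the start of a round the product is proportional to $\left(\begin{smallmatrix}\varepsilon&\theta\\0&1\end{smallmatrix}\right)$, with $0<\varepsilon\le1$ and $0\le\theta\le1-12/K$. Initially it is the identity. A round has four steps.

(a) Multiply repeatedly by $\left(\begin{smallmatrix}1&1\\0&K\end{smallmatrix}\right)$, which changes $(\varepsilon,\theta)$ into $(\varepsilon/K,\theta+\varepsilon/K)$. This makes $\varepsilon$ as small as we wish, in particular at most $1/K$. It increases $\theta$ by at most $2/K$.

(b) Choose an integer $k\ge0$ and $b\in[1,K]$ with $K^kb\,\varepsilon=1$. Multiply once by the first of the matrices
$$
\begin{pmatrix}1&b&1\\0&0&1\end{pmatrix},\qquad\begin{pmatrix}1&1&1\\0&K&1\\0&0&1\end{pmatrix},\qquad\begin{pmatrix}1&1&1\\0&1&K\\0&K&1\end{pmatrix},
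$$
and then $k$ times by the second. The product takes the form $\left(\begin{smallmatrix}\varepsilon&\alpha&\theta\\0&0&1\end{smallmatrix}\right)$. Each of the last $k$ factors changes $(\alpha,\theta)$ into $(K\alpha+\varepsilon,\theta+\alpha+\varepsilon)$, starting from $\alpha=b\varepsilon$. At the end $1\le\alpha\le2$, and this step has increased $\theta$ by at most $\varepsilon+4/(K-1)\le6/K$.

(c) Multiply by the third matrix. The product becomes proportional to $\big(\frac\varepsilon Ke_1\,\big|\,G\big)$, where
$$
G=\begin{pmatrix}\theta'&\alpha+(\varepsilon+\theta)/K\\1&1/K\end{pmatrix},\qquad\theta'=\theta+\frac{\alpha+\varepsilon}K\le\theta+\frac3K\le1.
$$
We have $|\det G|\ge\frac{11}{12}$ and $\Vert G\Vert\le\frac{17}4$, so $\mu(G)\ge\frac1{20}$.

(d) Multiply successively by the staircases $\left(\begin{smallmatrix}1&\one^t\\0&M_n\end{smallmatrix}\right)$, $1\le n\le N$. The products are $(0\,|\,GM_1\cdots M_n)+O(\varepsilon)$, and they have norm at least $1$. For any nonnegative $M\ne0$ with two rows, $\mu(GM)\ge\mu(G)\mu(M)$. So these products contribute at least $\frac1{20}$ of the score of the given word, up to an error $O(\varepsilon)$. Finally, multiply by the two-column matrix $(e_1\,|\,e_1+e_2)$. The first column of $M_1\cdots M_N$ is a positive multiple of $e_1$, so the product is back in its initial form, with $\theta'+O(\varepsilon)$ in place of $\theta$.

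If $\varepsilon$ is made small enough in step (a), a round increases $\theta$ by at most $12/K$, and the error in the score is arbitrarily small. We can therefore perform $\lfloor K/12\rfloor$ rounds, which proves the inequality.
\end{proof}

\end{document}
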